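\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\topic}[1]{\vspace{5pt}\noindent{{\bf #1:}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ppdp}{\mathsf{PPDP}}
\newcommand{\NA}{\mathcal{N}_A}
\newcommand{\RA}{\mathcal{R}_A}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\QED}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Analysis of the Primal-Dual Projection Algorithm\\ for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection and rescaling algorithms solve linear feasibility problems in polynomial time using only elementary steps. Li, Zhang and Roos proposed a primal-dual algorithm of this kind (called $\ppdp$), with time complexity $O(n^4mL)$ for an $m\times n$ matrix of bit size $L$. We give a short, self-contained proof of this bound and of the maximum support property of the output. One argument serves both halves of the algorithm. The running time follows from a norm identity and a count of halvings. Correctness follows from a single invariant: the scaling vector dominates every feasible point of the unit cube. We also show that the printed pseudocode loops forever on a $2\times 4$ matrix. The theorem holds once a missing stopping rule is added, and we prove it in that form.
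\end{abstract}

\section{Introduction}\label{sec:intro}

Linear programming reduces to finding a nonnegative vector in a subspace. Let $A$ be a rational $m\times n$ matrix with rank $m\ge1$ and bit size $L$. We study the primal problem
\begin{equation}\label{eq:primal}
\text{find } x\in\R^n \quad\text{subject to}\quad Ax=0,~x\ge 0,~x\ne 0,
\end{equation}
together with the dual problem
\begin{equation}\label{eq:dual}
\text{find } u\in\R^m \quad\text{subject to}\quad A^Tu>0.
\end{equation}
The theorem of the alternative of \citet{gordan} says that one, and only one, of them has a solution. A solution of \eqref{eq:primal} has \emph{maximum support} if it is positive wherever any solution is positive.

The method of \citet{chubanov} attacks \eqref{eq:primal} with two nested loops. The inner loop, or \emph{basic procedure} (BP), looks for a solution. If it fails, it names some coordinates that are small in every solution. The outer loop, or \emph{main algorithm} (MA), rescales these coordinates and tries again. The $\ppdp$ algorithm of \citet{lzr} interleaves two such runs, one for each problem. Their main result (Theorem~3 there) is that $\ppdp$ returns a maximum support solution of \eqref{eq:primal} or a solution of \eqref{eq:dual} in time $O(n^4mL)$. As in their paper, time means the number of arithmetic operations.

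\topic{Our Motivation}
The original proof passes through six lemmas and two intermediate theorems. It imports a cut bound of \citet{roos} and proves a dual copy of it. It applies the size bound of \citet{khachiyan} twice, the second time to a projection matrix, and it uses a singular value decomposition to bound the cost of an iteration. We ask how little is really needed.

\topic{Our Contribution}
\begin{enumerate}
\item We prove the theorem from three short lemmas, each covering the primal and the dual side at once. Lemma~\ref{lm:bp} is the only one needed for the running time. Lemmas~\ref{lm:vertex} and~\ref{lm:box} give correctness. The proof allows every step-size $c\in(0,2)$ and every admissible choice of cuts. Apart from linear algebra and the fact that a polytope is the convex hull of its vertices, it quotes only Gordan's theorem.
\item We close a gap in the statement. As printed, $\ppdp$ puts no limit on its dual rescalings, and these can block the primal side forever (Appendix~\ref{app:loop}). We therefore stop the dual side once one of its scaling factors reaches $2^L$, the threshold that \citet{lzr} use in their stand-alone dual algorithm. The tests, steps, cuts and schedule are unchanged.
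\end{enumerate}

\topic{Remark}
The gain is in economy, and the individual estimates are not new. The norm identity is that of \citet{dv}, as used by \citet{dvz16} and \citet{lzr}. Inequality \eqref{eq:cut} is one of the two cases of Roos's bound; the other case never arises. Reading the scaling vector as an upper bound goes back to \citet{chubanov}. The symmetric treatment of a subspace and its complement, and the count of halvings, follow \citet{ps22}. We do not improve the exponent, and faster rescaling algorithms are known \citep{chubanov,dvz20}.

\topic{Organization}
Section~\ref{sec:pre} fixes notation and compares the earlier analyses. Section~\ref{sec:side} treats one side of the algorithm, Section~\ref{sec:ppdp} combines the two sides, and Section~\ref{sec:con} concludes. Appendix~\ref{app:algo} matches our description with the original pseudocode. Appendix~\ref{app:pf} contains the proofs.

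\section{Preliminaries}\label{sec:pre}

We first set up a notation common to the two sides, and then discuss the closest earlier work.

\subsection{Notations}

Let $\NA$ and $\RA$ be the null space and the row space of $A$. The \emph{primal side} works with $V=\NA$ and the \emph{dual side} with $V=\RA$. Norms are Euclidean, $\1$ is the all-ones vector, and $\1_K$ is the indicator vector of a set $K$.

Each side keeps its own scaling vector $d\in[0,1]^n$, with support $S$ of size $r$. For $w\in\R^S$, let $Dw\in\R^n$ have entries $d_jw_j$ on $S$ and $0$ elsewhere. The rescaled subspace is
\[
W\triangleq\{w\in\R^S: Dw\in V\},
\]
and $Q$ denotes the orthogonal projection of $\R^S$ onto $W^\perp$. On the primal side, $W$ is the null space of $M=AD$. The dual side runs only while $r=n$, and there $W$ is the row space of $M=AD^{-1}$.

\subsection{Related Analyses}

\topic{Li-Zhang-Roos}
\citet{lzr} build on the algorithms of \citet{dvz16} and \citet{roos}, and analyze the two sides separately. For the dual side, they write $\RA$ as the null space of the projection $P_A$ onto $\NA$, and assert that $P_A$ has bit length $O(L)$. This step needs a further argument: for $A=(1,\dots,1)$ we have $L=O(n)$, while $P_A$ has $n^2$ nonzero entries. Lemma~\ref{lm:vertex} avoids the issue, since a basis of $A$ describes the vertices on either side. This is an elementary instance of a known self-duality, see \citet[Section~3.3]{env}.

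\topic{Pe\~na-Soheili}
The shortest earlier maximum support analysis that we know is that of \citet{ps22}. It concerns a different algorithm, with another BP and another cut rule. It follows the condition measures $\sigma_j(W)=\max\{w_j: w\in W,\ 0\le w\le\1\}$ through the rescalings, and its bounds are stated in these measures rather than in $L$. To apply it to $\ppdp$, one would still have to supply Lemmas~\ref{lm:bp} and~\ref{lm:vertex}. In place of the bookkeeping for the $\sigma_j$, we follow one fixed vertex through the run (Lemma~\ref{lm:box}).

\topic{Comparison}
Table~\ref{tab:comp} summarizes these differences.

\begin{table}[!ht]
\caption{Three analyses of primal-dual projection and rescaling}\label{tab:comp}
\vspace{1mm}
\centering\small
\begin{tabular}{ccccc}
\toprule
Analysis & Covers $\ppdp$ & Two sides & Rescaling argument & Link to $L$\\
\midrule
Li-Zhang-Roos & Yes & Separately & Four cut lemmas & Quoted for $A$ and $P_A$\\
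Pe\~na-Soheili & No & Together & Measures $\sigma_j$ & None\\
This paper & Yes & Together & Invariant $x\le d$ & Proved from a basis of $A$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Primal and Dual Algorithms}\label{sec:side}

Throughout this section, $V$ is either $\NA$ or $\RA$. We describe BP in Section~\ref{sec:bp} and MA in Section~\ref{sec:ma}.

\subsection{Basic Procedure (BP)}\label{sec:bp}

Algorithm~\ref{alg:bp} is the BP of \citet{lzr}, with the iterates multiplied by $r$. The step-size $c\in(0,2)$ is a constant, and we put $\gamma\triangleq c(2-c)$.

\begin{algorithm}[!htb]
\caption{Basic Procedure for Either Side}\label{alg:bp}
\begin{algorithmic}[1]
\STATE $y=\1\in\R^S$
\LOOP
\STATE $v=Qy$, $z=y-v$
\STATE \textbf{if} $z>0$ \textbf{then} output $Dz$ and stop the whole algorithm
\STATE \textbf{if} $v>0$ and $r=n$ \textbf{then} output $D^{-1}v$ and stop the whole algorithm
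\STATE $K=\{k: v_k\le0\}$, $q=Q\1_K$, $s=-\sum_{k\in K}v_k$
\IF{$0<\|q\|^2\le 4rs^2$}
\STATE $y=y+(cs/\|q\|^2)\,\1_K$ \quad (a \emph{step})
\ELSE
\STATE \textbf{return} any nonempty $J\subseteq\{j: v_j>0,\ v_j\ge2s\}$ \quad (a \emph{cut})
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Since $z\in W$ and $v\in W^\perp$, the output of Line~4 lies in $V$ and that of Line~5 lies in $V^\perp$. An output in $\NA$ solves \eqref{eq:primal}. An output in $\RA$ occurs only when $r=n$, so it is a positive vector $A^Tu$. Gaussian elimination then recovers a solution $u$ of \eqref{eq:dual} in time $O(m^2n)$.

The next lemma is proved in Appendix~\ref{app:bp}.

\begin{lemma}\label{lm:bp}
A set $J$ as required in Line~10 always exists. Algorithm~\ref{alg:bp} makes at most $4n^2/\gamma$ steps and takes time $O(n^3m)$.
\end{lemma}

\subsection{Main Algorithm (MA)}\label{sec:ma}

Algorithm~\ref{alg:ma} halves $d$ on each cut and rounds very small entries down to zero.

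\begin{algorithm}[!htb]
\caption{Main Algorithm for Either Side}\label{alg:ma}
\begin{algorithmic}[1]
\STATE $d=\1\in\R^n$
\REPEAT
\STATE $J\leftarrow$ Algorithm~\ref{alg:bp} for the current $d$
\STATE $d_J=d_J/2$
\STATE set $d_j=0$ for every $j$ with $d_j\le2^{-L}$
\UNTIL{$d=0$ (primal side), or $d$ has a zero entry (dual side)}
\STATE \emph{retire} without output
\end{algorithmic}
\end{algorithm}

The following two lemmas show that no solution is lost in this process. The first is the usual consequence of Cramer's rule, and the second is the invariant. Their proofs are in Appendices~\ref{app:vertex} and~\ref{app:box}.

\begin{lemma}\label{lm:vertex}
Every positive coordinate of a vertex of $V\cap[0,1]^n$ exceeds $2^{-L}$.
\end{lemma}

\begin{lemma}\label{lm:box}
Throughout Algorithm~\ref{alg:ma}, every $x\in V\cap[0,1]^n$ satisfies $x\le d$.
\end{lemma}

We can now state the result for one side. It is proved in Appendix~\ref{app:side}.

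\begin{theorem}\label{thm:side}
Each side produces an output or retires within time $O(n^4mL)$. Any output in $\NA$ is a maximum support solution of \eqref{eq:primal}. The primal side does not retire if \eqref{eq:primal} is feasible, and the dual side does not retire if \eqref{eq:dual} is feasible.
\end{theorem}

\section{The Primal-Dual $\ppdp$ Algorithm}\label{sec:ppdp}

The $\ppdp$ algorithm advances the two sides in rounds, and they share no variables. Call a step or a cut a \emph{move}. In each round, both sides first apply the tests in Lines~4 and~5 of Algorithm~\ref{alg:bp}. The dual side then makes one move. Unless that move was a cut, the primal side makes one move too. A retired side is skipped, and the first output ends the run.

\begin{theorem}\label{thm:ppdp}
In time $O(n^4mL)$, $\ppdp$ returns a maximum support solution of \eqref{eq:primal} or a solution of \eqref{eq:dual}.
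\end{theorem}

\noindent\emph{Proof.}
By Gordan's theorem, one of the two problems is feasible. By Theorem~\ref{thm:side}, its side never retires. Hence every round without an output contains a move, and the run can end only with an output. The total work is, up to a constant factor, at most that of the two sides run separately. Theorem~\ref{thm:side} bounds this by $O(n^4mL)$ and gives the maximum support property. \QED

\section{Conclusion}\label{sec:con}

We have proved the $O(n^4mL)$ bound for $\ppdp$, with the stopping rule that it needs, by a single argument for both sides. The argument consists of the identity \eqref{eq:descent}, the inequality \eqref{eq:cut} and Cramer's rule. It makes no use of the order in which the sides move, so the same bound holds for any interleaving.

\appendix

\section{Details of the $\ppdp$ Algorithm}\label{app:algo}

This appendix checks that Section~\ref{sec:ppdp} describes Algorithms~5 and~6 of \citet{lzr}, and explains the added stopping rule. The proofs in Appendix~\ref{app:pf} do not depend on it.

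\subsection{The Original Pseudocode}

Their variables translate into ours as follows:
\begin{align*}
\text{primal side:}\quad (A2,\ d2,\ y_2,\ v_2,\ z_2)&=(M,\ d,\ y/r,\ v/r,\ z/r),\\
\text{dual side:}\quad (A1,\ d1,\ y_1,\ z_1,\ v_1)&=(M,\ 1/d,\ y/n,\ v/n,\ z/n).
\end{align*}
Their quantity $\alpha$ equals $-s/(r\|q\|)$. So their step condition $\alpha\le-1/(2r^{3/2})$ is Line~7 of Algorithm~\ref{alg:bp}, and their update is Line~8.

They allow a cut at an index $j$ with $v_j\neq0$ when $\sum_i\max\{0,-v_i/v_j\}\le1/2$. For $v_j>0$ this sum is $s/v_j$, which gives the condition in Line~10. For $v_j<0$ the sum exceeds $2$, because at a cut $|v_j|\le s<1/2$ and $\max_iv_i\ge1$ (Appendix~\ref{app:bp}). The admissible sets $J$ are therefore the same.

We use three minor conventions. We read $\alpha$ as $0$ when $q=0$. We skip the primal side once it has no columns left. We divide a row space output by the column scaling, where the pseudocode multiplies, so that it lies in $\RA$.

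\subsection{Why the Dual Side Must Retire}\label{app:loop}

Suppose that the dual side keeps rescaling without limit, as in the printed algorithm, and take
\[
A=\begin{pmatrix}1&-1&0&0\\0&0&3&4\end{pmatrix}.
\]
The primal side starts with $z=(1,1,\frac4{25},-\frac3{25})$ and $v=(0,0,\frac{21}{25},\frac{28}{25})$, so both of its tests fail. On the dual side, suppose that $M$ has rows $(a,-b,0,0)$ and $(0,0,3,4)$ with $a,b>0$, as it does initially. Then $y=\1$ gives
\[
v=\Big(\frac{b(a+b)}{a^2+b^2},\ \frac{a(a+b)}{a^2+b^2},\ \frac4{25},\ -\frac3{25}\Big),
\]
and the first two entries of $z$ form a multiple of $(a,-b)$. Both tests fail here too. Moreover $K=\{4\}$, $s=3/25$ and $\|q\|=3/5>4s$, so the dual move is a cut. As $v_3<2s$, we have $J\subseteq\{1,2\}$, and $M$ keeps its form. Thus every dual move is a cut, the primal side never moves, and the run never ends.

The stand-alone dual algorithm of \citet{lzr} (their Algorithm~4) replaces a column by zero when its factor reaches $2^L$, and then continues. On the same matrix, with $J=\{1,2\}$, the vector $v$ never changes, so this run is also infinite. If it stops at that threshold instead, Theorem~\ref{thm:side} shows that \eqref{eq:dual} is infeasible and gives the bound of their Theorem~2. (Its weaker test $v\ge0$ can only end the run sooner.) Their Theorem~1 is the case $V=\NA$ of Theorem~\ref{thm:side}.

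\section{Missing Proofs}\label{app:pf}

Here we prove Lemmas~\ref{lm:bp}--\ref{lm:box} and Theorem~\ref{thm:side}.

\subsection{Proof of Lemma~\ref{lm:bp}}\label{app:bp}

Since $Q$ is an orthogonal projection fixing $v$, we have $\inner{q}{v}=\inner{\1_K}{v}=-s$ and $\|q\|^2\le r$. At a cut, either $q=0$ or $4rs^2<r$, and in both cases $s<1/2$. Steps only increase $y$, and the test $z>0$ has failed, so $v_j\ge y_j\ge1$ for some $j$. Hence $J=\{j\}$ is admissible.

A step replaces $\|v\|^2$ by
\begin{equation}\label{eq:descent}
\Big\|v+\frac{cs}{\|q\|^2}\,q\Big\|^2=\|v\|^2-\gamma\,\frac{s^2}{\|q\|^2},
\end{equation}
which is a decrease of at least $\gamma/(4r)$. Initially $\|v\|^2\le\|\1\|^2=r$, so there are at most $4r^2/\gamma$ steps.

For the cost, discard redundant rows of $M$ and compute $G=(MM^T)^{-1}M$ once, in time $O(m^2n)$. For any vector $g$, the product $Qg$ is $M^T(Gg)$ on the primal side and $g-M^T(Gg)$ on the dual side. Each iteration thus takes time $O(mn)$. \QED

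\topic{Remark}
The condition number bounds of \citet[Lemmas~4 and~8]{lzr} are not needed for the theorem, but their argument also fits both sides at once. Let $\rho>0$, and let a unit vector $h$ satisfy $\inner{h}{q_k}\ge\rho\|q_k\|$ for all columns $q_k$ of $Q$. Then $\inner{h}{q}\ge\rho\|q\|$, so each step raises $\inner{h}{v}$ by at least $c\rho/(2\sqrt r)$. This quantity starts nonnegative and never exceeds $\|v\|\le\sqrt r$. So BP makes at most $2n/(c\rho)$ steps and takes time $O(n^2m/\rho)$ for $\rho\le1$.

\subsection{Proof of Lemma~\ref{lm:vertex}}\label{app:vertex}

Write the entries of $A$ as fractions $p_{ij}/t_{ij}$ with $t_{ij}\ge1$. In the binary encoding, $\prod_{i,j}(|p_{ij}|+t_{ij})\le2^L$. Multiplying row $i$ by $\prod_jt_{ij}$ leaves $V$ unchanged and gives an integer row of $\ell_1$-norm less than $\prod_j(|p_{ij}|+t_{ij})$. The absolute value of a determinant is at most the product of the $\ell_1$-norms of its rows. So we may assume that $A$ is integral, with $|\det A_B|<2^L$ for every column basis $B$.

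Let $x$ be a vertex and $F=\{i:0<x_i<1\}$. No nonzero vector of $V$ is supported in $F$, since otherwise $x$ could move along it in both directions.
\begin{itemize}
\item If $V=\NA$, this says that the columns in $F$ are independent. Extend $F$ to a basis $B$ with complement $N$. Then $x_N$ is a $0/1$ vector and $x_B=-A_B^{-1}A_Nx_N$.
\item If $V=\RA$, it says that no $u\ne0$ is orthogonal to all columns outside $F$. So these columns contain a basis $B$. Then $x_B$ is a $0/1$ vector and $x^T=x_B^TA_B^{-1}A$.
\end{itemize}
In both cases $(\det A_B)\,x$ is integral by Cramer's rule. A positive coordinate of $x$ is therefore at least $1/|\det A_B|>2^{-L}$. \QED

\subsection{Proof of Lemma~\ref{lm:box}}\label{app:box}

By convexity, we may take $x$ to be a vertex. Initially $x\le\1=d$. Suppose that $x\le d$ just before a cut $J$. Then $x=Dw$ with $w\in W$ and $0\le w\le\1$. Since $\inner{w}{v}=0$, each $j\in J$ satisfies
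\begin{equation}\label{eq:cut}
w_jv_j\ \le\ \sum_{k\in S\setminus K}w_kv_k\ =\ -\sum_{k\in K}w_kv_k\ \le\ s\ \le\ \frac{v_j}{2}.
\end{equation}
As $v_j>0$, this gives $x_j\le d_j/2$, so halving preserves $x\le d$. If now $d_j\le2^{-L}$, then $x_j=0$ by Lemma~\ref{lm:vertex}, so rounding preserves it as well. \QED

\subsection{Proof of Theorem~\ref{thm:side}}\label{app:side}

Every cut halves a positive entry of $d$, and an entry becomes zero after $L$ halvings. So BP is called at most $nL$ times, and Lemma~\ref{lm:bp} gives the time bound.

Any nonnegative vector of $V$ has a positive multiple in $[0,1]^n$. By Lemma~\ref{lm:box}, its support always lies in $S$. Hence $d\ne0$ on the primal side if \eqref{eq:primal} is feasible, and $d>0$ on the dual side if \eqref{eq:dual} is feasible, so that side does not retire. Finally, an output in $\NA$ is either the vector $Dz$ of the primal side, whose support is all of $S$, or the vector $D^{-1}v>0$ of the dual side. In both cases it has maximum support. \QED

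\end{document}
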